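\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\items}{\mathcal{M}}
\newcommand{\agents}{\mathcal{N}}
\newcommand{\groups}{\mathcal{G}}
\newcommand{\APS}{\mathit{APS}}

\newtheorem{theorem}{Theorem}[subsection]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{proposition}{Proposition}[subsection]
\newtheorem{observation}{Observation}[subsection]
\newtheorem{fact}{Fact}[subsection]
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\title{On allocations that give nested groups their fair share}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of indivisible items to $n$ agents who all have the same additive valuation, when a laminar family of groups of agents is protected. Each protected group is compared with its anyprice share, and its entitlement is its relative size.

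For chores, Feige and Tahan gave a 2-approximation in this setting and asked whether a smaller ratio is possible. We give a polynomial time algorithm under which every protected group bears at most $\frac43$ times its share, whatever the depth of the hierarchy. We also show that no ratio below $2/\sqrt3\approx1.155$ can be guaranteed. For goods, they showed that the best ratio is $O(1/\sqrt n)$. We show that it is $\Theta(1/n)$.
\end{abstract}

\section{Introduction}

When an organization distributes duties, a complaint of unfair treatment may come from an employee, from a team, or from a whole department. Feige and Tahan~\cite{FT} proposed a model for such situations. Some groups of agents are \emph{protected}, and each of them is entitled to a share that reflects its size. For indivisible items the benchmark is the anyprice share (APS) of Babaioff, Ezra and Feige~\cite{BEF}.

We study the case in which the agents agree on the values of the items and the protected groups are nested. Even then, the demands of different levels can conflict.

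\begin{example}
\textbf{Three teams of two.} Six employees, who work in three pairs, need to perform six chores of cost 4 and four chores of cost 3. The teams would like the division $\{4,4,4\}$, $\{4,4,4\}$, $\{3,3,3,3\}$, in which each team bears cost 12. But then some employee bears cost at least 8, although a maximum of 7 is possible. If instead every employee gets one chore of cost 4, then some team bears cost at least 14.
\end{example}

The question is how severe such conflicts can become in a hierarchy with arbitrarily many levels.

\subsection{Definitions}

There is a set $\agents$ of $n$ agents and a set $\items$ of $m$ indivisible items. All agents have the same nonnegative additive valuation $v$, which measures value for goods and cost for chores. An allocation gives every item to one agent. The value (or cost) of an allocation for a group is $v$ of the set of items that its members receive.

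The protected groups form a \emph{reference family} $\groups$ of nonempty subsets of $\agents$. We assume throughout that $\groups$ is \emph{laminar}: any two of its groups are disjoint or nested. It is \emph{2-hierarchical} if in addition $G\subsetneq H$ implies $|H|\ge2|G|$ for $G,H\in\groups$. The entitlement of a group $G$ is $b_G=|G|/n$.

\begin{definition}[anyprice share of a group \cite{BEF,FT}]
Let $p$ range over nonnegative price vectors with $p(\items)=1$, and let $B$ range over subsets of $\items$. Then
\[
\APS(G)=\min_p\max_{B:\,p(B)\le b_G}v(B)\ \text{ for goods},\qquad
\APS(G)=\max_p\min_{B:\,p(B)\ge b_G}v(B)\ \text{ for chores}.
\]
An allocation \emph{$\rho$-approximates} the APS if every $G\in\groups$ gets value at least $\rho\cdot\APS(G)$ in the case of goods, or cost at most $\rho\cdot\APS(G)$ in the case of chores.
\end{definition}

\subsection{Our results}

All results are for identical additive valuations and laminar reference families. They are summarized in Table~\ref{tab}.

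Our main result, Theorem~\ref{thm:main}, is that for chores a $\frac43$-approximating allocation always exists and can be found in polynomial time. This improves the ratio of 2 proved in~\cite{FT}, and answers the question posed there of whether a ratio below 2 is attainable. Theorem~\ref{thm:lower} shows that no ratio below $2/\sqrt3$ can be guaranteed, already for six agents.

For goods, Theorem~\ref{thm:goodsneg} strengthens the $O(1/\sqrt n)$ impossibility result of~\cite{FT} to $O(1/n)$. Theorem~\ref{thm:goodspos} matches this up to a constant factor.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Feige and Tahan \cite{FT} & this paper\\ \hline
chores & $1<\rho\le2$ & $2/\sqrt3\le\rho\le4/3$\\ \hline
goods & $\rho=O(1/\sqrt n)$ & $\rho=\Theta(1/n)$\\ \hline
\end{tabular}
\caption{The best ratio $\rho$ to the APS that can be guaranteed, for indivisible items, identical additive valuations and laminar families.}\label{tab}
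\end{table}

The algorithm for chores inserts them from the most costly to the least costly. When a chore does not fit, we assign auxiliary weights to the chores, and choose a chain of nested groups each of which holds less than its share of the weight. We then move cost out of this chain by exchanges that respect the weights. The hardest obstacle is a group that could hold two cheap chores but is occupied by one expensive chore. We deal with it by reserving that group, and by choosing the weights according to the chore that is set aside for it.

\subsection{Related work}

\subsubsection*{Shares for chores}
Feige and Huang~\cite{FH} consider individual agents whose additive costs may differ. They approximate the APS within $1.733$ for arbitrary entitlements, and within $\frac{4n-1}{3n}$ for equal entitlements. These results apply to disjoint groups, but give no simultaneous guarantee to nested ones. For nested groups we know of no earlier improvement over the ratio of 2. We borrow from~\cite{FH} the idea of replacing the APS by an easily computed lower bound, and the bound in Lemma~\ref{lem:proxy} is a strengthened form of their \emph{chore share}.

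\subsubsection*{Hierarchies}
Lucet, Benabbou, Beynier and Maudet~\cite{LBBM} study envy based fairness for goods in a tree of agents. Schmidt-Kraepelin, Suksompong and Wijaya~\cite{SSW} study apportionment of identical seats in a tree. They prove that running Jefferson's method level by level satisfies lower quota. Theorem~\ref{thm:goodspos} is a short consequence of that result. The instance in Theorem~\ref{thm:goodsneg} adapts the negative example of~\cite{FT}.

\subsubsection*{Load balancing}
Graham's $\frac43$ bound for identical machines~\cite{Graham} inserts jobs in decreasing order, and observes that the difficult case is the one in which at most two jobs fit within the benchmark. We start from the same observation. Local search by swapping jobs has been used to meet target loads on machines, for example in~\cite{BRVW}. In these works there are no constraints on nested sets of machines.

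\subsection{Notation and terminology}

\begin{itemize}
\item The items are $e_1,\dots,e_m$, with $v(e_1)\ge\dots\ge v(e_m)$. Chores of cost 0 can be given to anyone, so we assume that costs are positive.
\item We add $\agents$ and all singletons to $\groups$. The groups are then the \emph{nodes} of a tree, in which every non-singleton node is partitioned by its two or more children.
\item A \emph{path} always runs from the root to a leaf. It has at most $n$ nodes.
\item A node \emph{holds} the items allocated to its members. We denote the set of items held by $G$ by $X_G$.
\end{itemize}

\section{Detailed results and their proofs}

\subsection{Preliminaries}

\begin{fact}\label{fact:partition}
Let $\items$ be partitioned into $q$ bundles. For goods, if $b_G\ge1/q$ then $\APS(G)$ is at least the smallest value of a bundle. For chores, if $b_G\le1/q$ then $\APS(G)$ is at most the largest cost of a bundle.
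\end{fact}

Indeed, under any prices some bundle has price at most $1/q$, and some bundle has price at least $1/q$. The next fact holds because entitlements add up over the children of a node.

\begin{fact}\label{fact:descent}
Let $f$ be an additive function on items. If a non-leaf node $G$ satisfies $f(X_G)<b_G\cdot t$, then some child $H$ of $G$ satisfies $f(X_H)<b_H\cdot t$.
\end{fact}

\begin{remark}
In~\cite{FT} the number of protected groups is usually at most $n$. Our negative examples have up to $3n/2$ protected groups. Replacing every agent by two agents who belong to the same groups preserves all entitlements and shares, and makes the number of groups smaller than the number of agents. So the bounds $2/\sqrt3$ and $O(1/n)$ hold under this restriction too.
\end{remark}

\subsection{Goods}

\begin{theorem}\label{thm:goodsneg}
For every $n\ge4$ there is an instance of goods, with identical valuations and a 2-hierarchical family, in which no allocation has ratio better than $\frac4{n+2}$ if $n$ is even, or better than $\frac8{n+1}$ if $n$ is odd.
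\end{theorem}

\begin{proof}
Let $k=\lfloor n/2\rfloor$. Protect all individual agents and $k$ disjoint pairs. There are $k-1$ goods of value $k+1$, and $n-k+1$ goods of value 1. By Fact~\ref{fact:partition} every agent has positive APS. Hence an allocation with a positive ratio gives every agent exactly one good, and some pair gets value 2.

If $n=2k$, the goods can be partitioned into $k$ bundles of value $k+1$, so a pair has APS at least $k+1$. If $n=2k+1$, they can be partitioned into $k+1$ bundles of value at least $(k+1)/2$. As $2/n\ge1/(k+1)$, a pair then has APS at least $(k+1)/2$.
\end{proof}

\begin{theorem}\label{thm:goodspos}
For goods with identical additive valuations and a laminar family, one can find in polynomial time an allocation in which every $G\in\groups$ gets at least $\APS(G)/\lceil n/|G|\rceil\ge\APS(G)/n$.
\end{theorem}

\begin{proof}
We use the multi-level Jefferson method~\cite{SSW}. The goods enter the root in the order $e_1,e_2,\dots$, and each node passes an arriving good to a child $H$ that minimizes $(|X_H|+1)/b_H$.

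After $t$ goods, every node $G$ has $|X_G|+1>b_Gt$. This is the lower quota property of~\cite{SSW}, and we recall its proof. It holds at the root. Suppose that it fails at a child $H$ of $G$. Considering the last good passed to a sibling $H'$ of $H$ (if any) gives $|X_{H'}|/b_{H'}\le(|X_H|+1)/b_H\le t$. Summing over the children shows that the property fails at $G$ as well.

Let $q=\lceil1/b_G\rceil$. Then $G$ gets at least $j$ of the first $jq$ goods whenever $jq\le m$. So its value is at least $\sum_{j\ge1}v(e_{jq})\ge\frac1q\sum_{i\ge q}v(e_i)$. Finally, $\APS(G)\le\sum_{i\ge q}v(e_i)$. This is trivial for $q=1$. For $q\ge2$, spreading the total price equally over the first $\min\{q-1,m\}$ goods makes each of them unaffordable.
\end{proof}

\subsection{Chores}

\begin{theorem}\label{thm:lower}
There is an instance of chores with six agents, identical valuations and a 2-hierarchical family, in which no allocation approximates the APS with a ratio below $2/\sqrt3$.
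\end{theorem}

\begin{proof}
Protect the six agents and three disjoint pairs. There are six chores of cost 1 and four chores of cost $\alpha=\sqrt3-1<\frac34$. By Fact~\ref{fact:partition}, an agent has APS at most $1+\alpha=\sqrt3$, and a pair has APS at most $\max\{3,4\alpha\}=3$.

If some agent gets two chores of cost 1, her ratio is at least $2/\sqrt3$. Otherwise every agent gets exactly one of them. Some pair also gets two chores of cost $\alpha$, and its ratio is at least $(2+2\alpha)/3=2/\sqrt3$.
\end{proof}

\begin{theorem}\label{thm:main}
For indivisible chores with identical additive valuations and a laminar reference family, there is an allocation in which every protected group $G$ bears cost at most $\frac43\APS(G)$. Such an allocation can be found in polynomial time.
\end{theorem}

The rest of this section proves Theorem~\ref{thm:main}. We first replace the APS by a bound that is easy to compute.

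\begin{lemma}\label{lem:proxy}
Set $v(e_0)=\infty$. Let $a_G$ be the maximum of $v(e_1)$, of $b_Gv(\items)$, and of the numbers
\[
\min\{3v(e_k),\ v(e_j)+v(e_k)\}\qquad\text{for all }0\le j\le k\le m\text{ with }b_G(j+k)>2.
\]
Then $a_G\le\APS(G)$.
\end{lemma}

\begin{proof}
For the first term, put the whole price on $e_1$. For the second, use prices proportional to costs. For a pair $j,k$, give price $\frac2{j+k}$ to each of $e_1,\dots,e_j$ and price $\frac1{j+k}$ to each of $e_{j+1},\dots,e_k$. A bundle of price at least $b_G>\frac2{j+k}$ contains either three of the first $k$ chores, or two of them of which one is among the first $j$.
\end{proof}

The \emph{capacity} of a node $G$ is $C_G=\frac43a_G$, and its \emph{load} is $\ell(G)=v(X_G)$. An allocation of some of the chores is \emph{feasible} if no load exceeds the corresponding capacity. Any single chore fits within every capacity. Hence Theorem~\ref{thm:main} follows by giving $e_1$ to any agent and applying the next proposition for $k=2,\dots,m$.

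\begin{proposition}\label{prop:insert}
Given a feasible allocation of $e_1,\dots,e_{k-1}$, one can find a feasible allocation of $e_1,\dots,e_k$ in polynomial time.
\end{proposition}

\subsubsection*{Setting up the insertion}

Write $M=\{e_1,\dots,e_k\}$ and $y=e_k$. Scale all costs and capacities so that $v(y)=1$, and let $S=v(M)$ and $L=v(e_1)$. Every chore of $M$ has cost in $[1,L]$, and $a_G\ge\max\{L,b_GS\}$ for every $G$. In inequalities, the name of a chore stands for its cost. We say that we \emph{finish} when we obtain a feasible allocation of $M$.

Let $h_G$ be the number of chores in $M$ that cost more than $a_G-1$. Then
\begin{equation}\label{eq:count}
a_G<3\quad\Longrightarrow\quad b_G\,(k+h_G)\le2.
\end{equation}
Otherwise, taking $j=h_G$ in the definition of $a_G$ would give $a_G\ge\min\{3,v(e_j)+1\}>a_G$.

\begin{definition}
Given a feasible allocation, a node $G$ is \emph{blocked} if $\ell(G)>C_G-1$. It is \emph{exposed} if none of its proper ancestors is blocked. It is a \emph{receiver} if it is blocked, exposed, and $\ell(G)<b_GS$. A path is \emph{free} if none of its nodes is blocked.
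\end{definition}

If there is a free path, then $y$ can be added at its leaf. Note that two distinct nodes that are both blocked and exposed are disjoint.

To \emph{refill} a node with one or two chores means to remove everything that it holds and to give these chores to its members. If the node is not a singleton, two chores go to different children.

\begin{observation}\label{obs:refill}
Refilling a blocked and exposed node $U$ with chores of total cost at most $C_U$ preserves feasibility. Indeed, each proper descendant of $U$ then holds at most one chore. The proper ancestors of $U$ were not blocked, and their loads grow by less than 1.
\end{observation}

\begin{lemma}\label{lem:receiver}
Suppose that $\ell(\agents)<S$ and that there is no free path. Then a receiver exists. Every receiver $U$ has $a_U<3$ and holds one or two items. If it holds two chores $u_1\ge u_2$, then:
\begin{enumerate}
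\item $a_U>2$, $u_1<a_U-1$ and $u_2<a_U/2$.
\item For every chore $z\notin X_U$ with $u_2<z\le\frac56a_U$, we can replace a strictly cheaper chore of $X_U$ by $z$ so that the resulting pair costs at most $C_U$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Fact~\ref{fact:descent} there is a path on which all nodes satisfy $\ell(G)<b_GS$. Its first blocked node is a receiver. Every receiver satisfies $0<\frac43a_U-1<\ell(U)<a_U$. This gives $a_U<3$, the number of items, and part 1.

For part 2, if $z\le u_1$ we replace $u_2$, and $u_1+z<2(a_U-1)<\frac43a_U$. If $z>u_1$ we replace $u_1$, and $z+u_2<\frac56a_U+\frac12a_U=C_U$.
\end{proof}

\subsubsection*{The first phase}

In this phase we maintain a feasible allocation of $M\setminus\{y\}$. If there is a free path, we finish. If there is a receiver $U$ with
\begin{equation}\label{eq:exit}
a_U\ge2\quad\text{and}\quad\ell(U)\le L,
\end{equation}
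we move to the second phase. We show that one of these events occurs after polynomially many steps.

As long as neither occurs, every receiver either holds one chore and has $a_U<2$, or holds two chores and has $\ell(U)>L$. A receiver is of \emph{type 1} if it holds two chores and $a_U\le\frac83$. Otherwise it is of \emph{type 2}. Define
\[
K_1=\{e\in M:v(e)\le\tfrac53\},\qquad K_2=\{e\in M:v(e)\le2\},
\]
and let $\mu_i$ be the average cost in $K_i$. Then $\mu_1\le\mu_2$. Define additive weights by $p_i(e)=\mu_i$ for $e\in K_i$, and $p_i(e)=v(e)$ otherwise. Thus $p_i(M)=S$. A node $G$ is \emph{$i$-short} if $p_i(X_G)<b_GS$. The root is both 1-short and 2-short, because it does not hold $y$.

\begin{lemma}\label{lem:types}
Let $U$ be a receiver of type $i$. Then $U$ is not $j$-short for any $j\ge i$. Moreover, for every $z\in K_i\setminus X_U$ with $z>\mu_i$, there is a chore $u\in X_U$ with $u<z$ and $\ell(U)-u+z\le C_U$.
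\end{lemma}

\begin{proof}
Suppose that $U$ holds one chore $u$. Then $L\le a_U<2$, so $K_2=M$ and $h_U=k$. By~\eqref{eq:count}, $u<b_US\le S/k=\mu_2=p_2(X_U)$. Both assertions follow.

Suppose that $U$ holds two chores $u_1\ge u_2$, and let $j\ge i$. The set $K_j$ contains every chore of cost at most $a_U-1$, including $u_1$ and $u_2$. By~\eqref{eq:count}, $b_U(|K_j|+2|M\setminus K_j|)\le2$. Hence
\[
L<\ell(U)<b_US\le b_U\big(|K_j|\,\mu_j+|M\setminus K_j|\,L\big)\le\max\{2\mu_j,L\}.
\]
It follows that $\ell(U)<b_US\le2\mu_j=p_j(X_U)$. So $U$ is not $j$-short, and $u_2<\mu_i<z$. Also $z\le\frac56a_U$: for type 1 we have $z\le\frac53$ and $a_U>2$, and for type 2 we have $z\le2$ and $a_U>\frac83$. Lemma~\ref{lem:receiver} now applies.
\end{proof}

Using Fact~\ref{fact:descent}, fix a path $P_2$ of 2-short nodes for the whole phase. If all its nodes are also 1-short, let $P_1=P_2$. Otherwise, let $R$ be its first node that is not 1-short, and let $P_1$ be a path of 1-short nodes through the parent of $R$. Let $Q_i$ be the first blocked node on $P_i$.

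A step chooses a receiver $U$, a node $D$ disjoint from $U$, and a chore $z\in X_D$, as follows.

\begin{description}
\item[Case 1: all receivers are of type 1.] Take any receiver $U$, and let $D=Q_1$. By Lemma~\ref{lem:types}, $D$ is not a receiver. So it is disjoint from $U$, and $\ell(D)\ge b_DS>p_1(X_D)$. Therefore $D$ holds some $z\in K_1$ with $z>\mu_1$.

\item[Case 2: $R$ exists, and some receiver $U$ of type 2 is disjoint from $R$.] Let $D=R$. We have $p_1(X_R)\ge b_RS>p_2(X_R)$. Since $p_1\le p_2$ on $K_1$ and $p_1=p_2$ outside $K_2$, the node $R$ holds some $z\in K_2\setminus K_1$ with $z>\mu_2$.

\item[Case 3: otherwise.] Take a receiver $U$ of type 2, and let $D=Q_2$. No receiver is 2-short. So, as in Case 1, $D$ is disjoint from $U$ and holds some $z\in K_2$ with $z>\mu_2$.
\end{description}

Let $u<z$ be as in Lemma~\ref{lem:types}. Refill $U$ with $(X_U\setminus\{u\})\cup\{z\}$, and give $u$ to the agent who held $z$. By Observation~\ref{obs:refill}, the allocation remains feasible.

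Since $U$ is not on $P_2$, no node of $P_2$ lies inside $U$. Both $u$ and $z$ are in $K_2$, so the nodes of $P_2$ keep their $p_2$-weights and remain 2-short. If $z\notin K_1$, we choose $R$ and $P_1$ anew. If $z\in K_1$, we keep them. The next proof shows that this is valid.

\begin{lemma}\label{lem:phase1}
The first phase has at most $(nk^2+1)^3$ steps.
\end{lemma}

\begin{proof}
Give $e_j$ the rank $r(e_j)=k+1-j$, and extend $r$ additively. A strictly cheaper chore has a strictly smaller rank. Define
\[
\Phi_0=\sum_{G\in P_2}r(X_G\setminus K_1),\qquad
\Phi_1=\sum_{G\in P_1}r(X_G),\qquad
\Phi_2=\sum_{G\in P_2}r(X_G).
\]
These are integers in $[0,nk^2]$. We show that $(\Phi_0,\Phi_1,\Phi_2)$ decreases lexicographically in every step.

Consider a path through $D$. Each of its nodes either contains both $D$ and $U$, or is disjoint from $U$. So each such node either keeps its bundle or gets $u$ in place of $z$, and $D$ does the latter.

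If $z\notin K_1$, then we are in Case 2 or Case 3. So $D\in P_2$, and $\Phi_0$ decreases.

If $z\in K_1$, then also $u\in K_1$. Hence $\Phi_0$ is unchanged, and so is the $p_1$-weight of every node that is not strictly inside $U$. In particular, $R$ is unchanged. There are two possibilities.
\begin{itemize}
\item In Case 1, $P_1$ passes through $D$. It remains a path of 1-short nodes, and $\Phi_1$ decreases.
\item In Case 3, $\Phi_2$ decreases. If $P_1=P_2$, then this path remains 1-short and $\Phi_1$ decreases as well. Otherwise, $U$ meets $R$ and is not on $P_2$, so $U\subsetneq R$. As $U$ is exposed, neither $R$ nor any ancestor of $R$ is blocked, and so $Q_2\subsetneq R$. The whole step thus takes place inside $R$. Every node of $P_1$ contains $R$ or is disjoint from it, so its bundle does not change. \qedhere
\end{itemize}
\end{proof}

\subsubsection*{The second phase}

Let $Z$ be a receiver that satisfies~\eqref{eq:exit}, and put $c=\max\{\frac83,\frac43L\}$. Then
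\[
c\le C_Z<\ell(Z)+1\le L+1<c+1.
\]
We reserve $Z$ as follows. If $Z$ holds $e_1$, then it holds nothing else, and we remove $e_1$. Otherwise we remove $e_1$ from the agent who holds it, and give her the chores of $Z$, which cost at most $L$. In both cases we then delete the proper descendants of $Z$ from the tree, and let the new leaf $Z$ hold a \emph{dummy item} $\varphi$ of cost $c$. The load of $Z$ has grown by less than 1, so all capacities in the reduced tree are respected.

Throughout this phase we maintain, in the reduced tree, a feasible allocation of
\[
(M\setminus\{x,y\})\cup\{\varphi\}
\]
in which $Z$ holds only $\varphi$. The chore $x$ is called the \emph{anchor}, and initially $x=e_1$. The leaf $Z$ is always blocked. A refill of a node that contains $Z$ removes $\varphi$ and restores the deleted nodes, and Observation~\ref{obs:refill} applies to it as before. We may also refill $Z$ at any time with one or two chores of total cost at most $c$.

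If $x+1\le c$, we finish by refilling $Z$ with $\{x,y\}$. If there is a free path, we finish by adding $y$ at its leaf and refilling $Z$ with $\{x\}$. So we assume that there is no free path and that
\begin{equation}\label{eq:anchor}
x>c-1\ge\tfrac53.
\end{equation}
The total load is $S-1-x+c<S$, so Lemma~\ref{lem:receiver} applies. We also note that
\begin{equation}\label{eq:xc}
x+1\le\tfrac34c+\tfrac38c=\tfrac98c.
\end{equation}

\begin{lemma}\label{lem:anchor}
Let $U$ be a receiver. Either we can finish, or we can obtain an allocation with a strictly cheaper anchor, or all of the following hold:
\[
\varphi\notin X_U,\qquad a_U<\tfrac34(x+1),\qquad\text{and if $X_U=\{u\}$ then $u\ge x$.}
\]
\end{lemma}

\begin{proof}
If $U$ holds $\varphi$, then it holds nothing else, because $\ell(U)<3$. Then $C_U>\frac43c>x+1$ by~\eqref{eq:xc}, and we finish by refilling $U$ with $\{x,y\}$. So assume that $\varphi\notin X_U$.

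If $X_U=\{u\}$ and $u<x$, refill $U$ with $\{x\}$ and make $u$ the anchor. If $U$ holds two chores and $x\le\frac56a_U$, then $u_2<\frac32<x$. By Lemma~\ref{lem:receiver}, $x$ can replace a strictly cheaper chore of $U$, which becomes the anchor.

In the remaining cases $\ell(U)\le c$, since either $U$ holds one chore, or $\ell(U)<a_U<\frac65x<c$. If $C_U\ge x+1$, we finish by refilling $U$ with $\{x,y\}$ and refilling $Z$ with the former chores of $U$. Otherwise $a_U<\frac34(x+1)$.
\end{proof}

The anchor can become cheaper at most $k$ times. We therefore consider a period in which it is fixed. Before every step we apply the tests above and apply Lemma~\ref{lem:anchor} to all receivers. So we may assume that every receiver satisfies the last alternative of that lemma.

Let $\theta=(3x-1)/4$. Since a receiver $U$ exists, we have $\frac53<x\le L\le a_U<3$. Hence
\begin{equation}\label{eq:theta}
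1<\theta<x,\qquad 2\theta\le\tfrac43x\le C_G\quad\text{for every node }G.
\end{equation}
A chore is \emph{small} if it costs at most $\theta$, and \emph{large} otherwise. Thus $y$ is small, $x$ is large, and any two small chores fit within every capacity. The dummy item is not regarded as a chore.

Define an additive weight $w$ that is 1 on small chores, 2 on large chores, and 3 on $\varphi$. Let $W=w(M)$ and $d=S/W$. A chore $e$ is \emph{dense} if $v(e)>d\cdot w(e)$.

\begin{lemma}\label{lem:weight}
Every receiver $U$ holds one large chore or two small chores, and satisfies $b_UW\le2$ and $\ell(U)<2d$. Moreover, $c<2d+1$, and hence $d>\frac56$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:anchor} gives $a_U-1<\theta$. So $W\le k+h_U$, and $b_UW\le2$ by~\eqref{eq:count}. Hence $\ell(U)<b_US\le2d$.

If $X_U=\{u\}$, then $u\ge x$, so $u$ is large. By~\eqref{eq:anchor}, $c<x+1\le u+1<2d+1$. If $U$ holds two chores, then both cost less than $a_U-1$, so they are small. In this case $a_U\ge\max\{2,L\}$, and so $c\le C_U<\ell(U)+1<2d+1$.
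\end{proof}

Call a node $G$ \emph{short} if $w(X_G)<b_GW$, or if it holds $\varphi$ and $w(X_G)=b_GW$. The root is short, as its weight is $W-1-2+3=W$. Every short non-leaf node has a short child. Indeed, if no child $H$ has $w(X_H)<b_HW$, then equality holds for the node and for all its children, and one of the children holds $\varphi$.

Let $P$ be a path of short nodes, let $Q$ be its first blocked node, and let $U$ be any receiver. By Lemma~\ref{lem:weight}, receivers are not short. So $Q$ is disjoint from $U$, and $\ell(Q)\ge b_QS$.

By~\eqref{eq:theta}, a blocked node cannot be empty or hold just one small chore. Thus for every small $z\in X_Q$, the lowest node that holds $z$ together with some other item is contained in $Q$. Denote this node by $H_z$. A step performs one of the following exchanges.

\begin{description}
\item[(E1)] $Q$ holds a dense large chore $z$. The agent who holds $z$ gets the chores of $U$ instead, and $U$ is refilled with $\{z\}$.
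\item[(E2)] $X_U=\{u_1,u_2\}$ with $u_1\ge u_2$, and $Q$ holds a dense small chore $z$. The agent who holds $z$ gets $u_2$ instead, and $U$ is refilled with $\{u_1,z\}$.
\item[(E3)] $X_U=\{u\}$, $Q$ holds a dense small chore $z$, and $H_z$ holds another small chore $z'$ with $z+z'\ge2d$. The agent who holds $z$ gets $u$ instead, $z'$ is taken from its holder, and $U$ is refilled with $\{z,z'\}$.
\end{description}

\begin{lemma}\label{lem:exchange}
The exchanges preserve feasibility. With a suitable updating of $P$, there are $O(n^2k)$ exchanges in each period.
\end{lemma}

\begin{proof}
In each case $U$ is refilled with one chore or with two small chores, which is allowed by Observation~\ref{obs:refill}. In (E1) we have $\ell(U)<2d<z$, and in (E2) we have $u_2<d<z$. So the other part of these exchanges raises no load. In (E3) we have $u<2d\le z+z'$. So the other part can raise the load only of nodes strictly below $H_z$ that held $z$, and these nodes now hold just $u$. This proves feasibility.

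Call a node \emph{wide} if $b_GW>2$. The wide nodes of $P$ form an initial segment $P'$. It includes $Q$, because either $Q$ holds $\varphi$ and $3\le w(X_Q)\le b_QW$, or $2\le w(X_Q)<b_QW$.

Every node of $P$ either contains both $Q$ and $U$, or is disjoint from $U$. Its weight can therefore increase only in (E3), and only to 2. Also $\varphi$ does not move. Hence all nodes of $P'$ remain short. After the exchange we extend $P'$ to a new path of short nodes. In this way $P'$ can only grow, and it does so at most $n$ times.

Let $\Psi$ be the sum, over $G\in P'$, of the weight of the dense chores held by $G$. It is an integer between 0 and $2nk$. In (E1), a node of $P'$ whose bundle changes loses dense weight 2. It gains dense weight at most 1, because $\ell(U)<2d$. In (E2) and (E3), nodes of $P'$ gain only a chore that is not dense. In all three cases $Q$ loses $z$. So $\Psi$ decreases in every exchange after which $P'$ does not grow.
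\end{proof}

\begin{lemma}\label{lem:finish}
If none of the three exchanges applies to $U$ and $Q$, then we can finish.
\end{lemma}

\begin{proof}
As (E1) does not apply, all dense chores in $X_Q$ are small. If there is such a chore, then, as (E2) does not apply, $X_U=\{u\}$. In that case $x\le u<2d$, and so
\begin{equation}\label{eq:small}
\theta<\tfrac32d-\tfrac14.
\end{equation}

For every dense $z\in X_Q$, choose a \emph{partner} $z'\ne z$ among the items held by $H_z$. As (E3) does not apply, $H_z$ holds no other dense chore. By laminarity, the nodes $H_z$ are then pairwise disjoint. We may thus partition $X_Q$ into \emph{pieces}: the pairs $\{z,z'\}$, and the remaining items as singletons.

For a piece $B$, let $g(B)=\frac43d\cdot w(B)-v(B)$. Since $Q$ is short, $C_Q\ge\frac43b_QS\ge\frac43d\cdot w(X_Q)$. Since $Q$ is blocked,
\begin{equation}\label{eq:sum}
\sum_Bg(B)\le C_Q-\ell(Q)<1.
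\end{equation}

Call a piece \emph{ordinary} if it is a single chore (which is then not dense), or a pair in which the partner is small. Such a pair costs less than $2d$, because (E3) does not apply. So every ordinary piece has $v(B)\le d\cdot w(B)$, and therefore $g(B)\ge v(B)/3\ge\frac13$.

There are three other kinds of pieces. Using $c<2d+1$, $d>\frac56$ and~\eqref{eq:small}, we get:
\begin{align*}
g(\{\varphi\})&=4d-c>2d-1>\tfrac23,\\
g(\{z,z'\})&\ge4d-\theta-2d>\tfrac12d+\tfrac14>\tfrac23\qquad\text{($z'$ is large and not dense)},\\
g(\{z,\varphi\})&\ge\tfrac{16}3d-\theta-c>\tfrac{11}6d-\tfrac34>\tfrac23.
\end{align*}
At least one piece is of these three kinds. This is clear if $Q$ holds $\varphi$. Otherwise it follows from $\ell(Q)\ge b_QS>d\cdot w(X_Q)$. By~\eqref{eq:sum}, there is no other piece. In particular, $w(X_Q)\ge3$ and $C_Q\ge4d$.

If $X_Q=\{\varphi\}$, then $C_Q\ge4d>2c-2\ge\frac98c\ge x+1$, by $c\ge\frac83$ and~\eqref{eq:xc}. We finish by refilling $Q$ with $\{x,y\}$.

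Otherwise $X_Q=\{z,z'\}$ with $z$ small and dense, and $X_U=\{u\}$. Refill $U$ with the two small chores $\{z,y\}$. If $z'=\varphi$, refill $Q$ with $\{u,x\}$. If $z'$ is a chore, refill $Q$ with $\{u,z'\}$, and refill $Z$ with $\{x\}$. In both cases the new load of $Q$ is at most $4d\le C_Q$.

It remains to check the proper ancestors of $U$ and of $Q$, none of which was blocked. A node that contains exactly one of $U$ and $Q$ gains load less than 1. A node that contains both gains $y$, and possibly has $\varphi$ replaced by $x$, so it gains load at most 1. The result is a feasible allocation of $M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:insert}]
By Lemma~\ref{lem:phase1}, after polynomially many steps the first phase either finishes or starts the second phase. The second phase has at most $k$ periods, and by Lemma~\ref{lem:exchange} each has polynomially many exchanges. By Lemmas~\ref{lem:anchor} and~\ref{lem:finish}, whenever we can neither make the anchor cheaper nor perform an exchange, we finish. Each step only scans the tree and the chores and compares explicit sums and averages of costs, so it takes polynomial time.
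\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion, open questions, possible extensions}

The proof of Theorem~\ref{thm:main} uses the entitlements only through the facts that they are positive, that they add up over the children of a node, and that $b_{\agents}=1$. Hence the theorem also holds if the agents have arbitrary positive entitlements that sum to 1, and the entitlement of a group is the sum of those of its members.

For chores we do not determine the best ratio, which lies between $2/\sqrt3$ and $\frac43$. The choice of $\frac43$ ensures that a receiver holds at most two chores, so that refilling it never overloads its subgroups. For a smaller ratio a receiver may hold three chores, and the proof of Theorem~\ref{thm:lower} shows that three chores can suit a group without being suitable for its subgroups. It is also open whether the best ratio depends on the depth of the hierarchy, as our negative example has only two levels.

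\end{document}
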